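\documentclass[11pt,notitlepage]{article}
\usepackage[a4paper,margin=1.05in]{geometry}
\usepackage{amsfonts,amssymb,mathtools,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\br}[1]{\langle #1\rangle}
\numberwithin{equation}{section}

\title{Uniqueness without Growth Conditions in Mean-reverting\\ Optimal Liquidation, and Where It Fails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}. We ask how far one can strengthen the uniqueness theorem of Cesari and Zheng for the finite horizon liquidation of one of two cointegrated stocks, by an agent who may only sell and who stops at zero inventory. For linear temporary impact and an Ornstein-Uhlenbeck cointegration factor, we prove that the value function is the only continuous viscosity solution of the Hamilton-Jacobi-Bellman (HJB) equation, with no growth or sign condition. Every supersolution bounds the value from above at positive times, but a subsolution need not bound it from below. A solution on a ball of radius $R$ in logarithmic coordinates, with no lateral data and only an upper bound at an earlier reference point, has interior error $O(e^{-\gamma R^2})$. The order $R^2$ is optimal for correlation $|\rho|<1$. We then find two exact limits of these results. For a convex superlinear trading cost $\ell$, the bound by supersolutions holds if and only if $\int^\infty c^{-2}\ln \ell(c)\,dc<\infty$, so it holds for power impact and fails for exponential impact. Under this condition, for $|\rho|<1$ and an odd nondecreasing restoring drift $\beta$ with polynomially bounded derivative, uniqueness holds if and only if $\int^\infty d\epsilon/\beta(\epsilon)=\infty$.

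\section{Introduction}
\label{secintro}
A liquidation strategy is usually obtained by solving an HJB equation and reading the selling rate off the solution. Prices range over an unbounded set, so the solution has to be identified with the value function through some condition at infinity. For linear pricing equations this cannot be avoided: by the example of Tychonoff~\cite{Tychonoff}, the Black-Scholes equation has infinitely many smooth solutions with the same payoff. The condition is also hard to check, because a computed solution is known only on a bounded range of prices.

Liquidation under temporary price impact is commonly modelled as in Almgren and Chriss~\cite{AC} and, for nonlinear impact, Almgren~\cite{Almgren}. Cartea et al.~\cite{CGJ} and Bergault et al.~\cite{BDG} treat cointegrated assets. Graewe et al.~\cite{GHS} and Horst and Xia~\cite{HX} prove uniqueness for liquidation equations among functions of polynomial growth, and Da Lio and Ley~\cite{DL} treat general Bellman equations with unbounded controls under quadratic growth. Brunovsk\'y et al.~\cite{BCK} stop trading at zero inventory on an infinite horizon, and select the value function by an a priori bound or by a condition at infinity. Our starting point is Cesari and Zheng~\cite{CZ}, where an agent sells one stock and watches a second one. Their comparison principle \cite[Lemma A.3]{CZ}, on which their uniqueness theorem rests, requires the subsolution and the supersolution to grow at most polynomially in the price and exponentially in the cointegration factor.

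Some nonlinear equations need no condition at infinity. Brezis~\cite{Brezis} shows this for superlinear absorption, where the interior bounds of Keller~\cite{Keller} and Osserman~\cite{Osserman} are available. Lasry and Lions~\cite{LL} use barriers that blow up at the boundary for superlinear gradient terms. Bidaut-V\'eron and Dao~\cite{BD} and Barles et al.~\cite{BQR} obtain uniqueness results for viscous Hamilton-Jacobi equations, for solutions that are bounded on one side and otherwise of arbitrary growth. For linear equations a one-sided bound suffices by the theorem of Widder~\cite{Widder}, extended to Kolmogorov operators by Polidoro~\cite{Polidoro}. Murata~\cite{Murata} and Ishige and Murata~\cite{IM} show that Widder's theorem is governed by integral tests of Osgood type on the coefficients.

These results do not cover the equation of \cite{CZ}. It has no absorption term, and its nonlinearity contains no derivative in the unbounded variables. The nonlinearity acts only on the inventory, in which there is no diffusion, and it vanishes wherever the agent waits. In that region the equation is linear, and one might expect solutions of Tychonoff type.

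We prove that there are none, and we construct examples that show where this stops being true. The contributions are the following.
\begin{enumerate}
\item In the model of \cite{CZ} with positive impact coefficient, the value function is the only continuous solution. The growth condition of the comparison principle can be removed from the supersolution, but not from the subsolution (Theorem~\ref{thmmain}).
\item In the same model, an upper bound at an earlier reference point replaces all lateral boundary data on a ball of radius $R$, up to an interior error $O(e^{-\gamma R^2})$. For $|\rho|<1$ we prove a lower bound $e^{-CR^2}$ (Theorem~\ref{thmlocal} and Proposition~\ref{proplower}).
\item For a convex superlinear cost, an integral test decides whether all supersolutions dominate the value function. Exponential impact fails the test (Theorem~\ref{thmimpact}).
\item When the cost passes that test and $|\rho|<1$, an Osgood test on a monotone, odd restoring drift decides uniqueness. A drift stronger than linear by a factor $\ln^2|\epsilon|$ already produces a continuum of solutions (Theorem~\ref{thmdrift}).
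\end{enumerate}
The main new step is a two-point estimate (Lemma~\ref{lembarrier}): every solution is nondecreasing in the inventory, up to an error that does not depend on the solution. It traps the excess of a solution over the value function below a nonnegative supersolution of the linear equation, and arguments of Widder type then apply. We have not found this estimate, the test on the cost, or uniqueness without any one-sided bound for such an equation in the literature.

Section~\ref{secmodel} sets up the problem and states the uniqueness theorem. Section~\ref{seclocal} gives the estimates on bounded domains. Section~\ref{secnonlinear} states the two integral tests, and Section~\ref{secconclusion} lists what is left open. All proofs are in Appendix~\ref{secproofs}.

\section{Model}
\label{secmodel}
Let $W=(W^1,W^2)$ be a standard Brownian motion. Fix $T,\bar Q,\sigma_1,\sigma_2>0$, $\mu_1\in\R$, $\rho\in[-1,1]$ and $\chi,\phi_1,\phi_2,\phi_3\ge0$. The price $A$ of the stock that is not traded and the cointegration factor $\varepsilon$ satisfy
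\begin{equation*}
dA_r=\mu_1A_r\,dr+\sigma_1A_r\,dW^1_r,\qquad
d\varepsilon_r=-\beta(\varepsilon_r)\,dr+\sigma_2\big(\rho\,dW^1_r+\sqrt{1-\rho^2}\,dW^2_r\big).
\end{equation*}
The agent sells the stock with price $S_r=A_re^{\varepsilon_r}$. Selling at rate $c$ costs $\ell(c)$ per unit of time, so the price impact per share is $\ell(c)/c$. We assume throughout that
\begin{itemize}
\item $\ell:[0,\infty)\to[0,\infty)$ is convex, $\ell(0)=0$, and $\ell(c)/c\to\infty$ as $c\to\infty$;
\item $\beta\in C^1(\R)$ is odd, nondecreasing and not identically zero, and $\beta'$ grows at most polynomially.
\end{itemize}
The model of \cite{CZ} with positive impact coefficient is the case
\begin{equation}
\label{linear}
\ell(c)=\eta c^2,\qquad \beta(\epsilon)=k\epsilon,\qquad \eta,k>0.
\end{equation}

We use the state $Z_r=(\ln A_r,\varepsilon_r)$. For $z=(x,\epsilon)\in\R^2$ we write $a=e^x$, $s=e^{x+\epsilon}$ and $\br z=\sqrt{1+|z|^2}$. A control on $[t,T]$ is a nonnegative square integrable process $c$, progressively measurable for the augmented filtration of the increments of $W$ after $t$. Given $Z_t=z$ and $q\in[0,\bar Q)$, put $Q_r=q-\int_t^rc_u\,du$ and $\tau=T\wedge\inf\{r\ge t: Q_r=0\}$. The value function is
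\begin{equation*}
v(t,z,q)=\sup_c\E\bigg[\int_t^\tau\big(c_rS_r-\ell(c_r)-\phi_1Q_r^2-\phi_2S_rQ_r-\phi_3A_rQ_r\big)dr+Q_\tau(S_\tau-\chi Q_\tau)\bigg].
\end{equation*}
Let $\nu=\mu_1-\sigma_1^2/2$ and define
\begin{equation*}
\cL=\frac{\sigma_1^2}2\partial_{xx}+\rho\sigma_1\sigma_2\partial_{x\epsilon}+\frac{\sigma_2^2}2\partial_{\epsilon\epsilon}+\nu\partial_x-\beta(\epsilon)\partial_\epsilon,
\qquad H(p)=\sup_{c\ge0}\,[cp-\ell(c)].
\end{equation*}
The function $H$ is finite, convex and nondecreasing. It vanishes on $(-\infty,0]$, and $H(p)/p\to\infty$ as $p\to\infty$. The HJB equation and its data are
\begin{gather}
\label{HJB}
-\partial_tw-\cL w-H(s-\partial_qw)+\phi_1q^2+\phi_2qs+\phi_3qa=0,\\
\label{data}
w(T,z,q)=q(s-\chi q),\qquad w(t,z,0)=0.
\end{gather}

For $R\in(1,\infty]$ let $B_R=\{z:\br z<R\}$ and $\cD_R=[0,T]\times B_R\times[0,\bar Q)$. A \emph{supersolution} on $\cD_R$ is a real-valued lower semicontinuous function that satisfies \eqref{HJB} with $\ge$, in the viscosity sense in the interior of $\cD_R$, and \eqref{data} with $\ge$. A \emph{subsolution} is upper semicontinuous and satisfies the reverse inequalities. A \emph{solution} is both, and in particular is continuous. Nothing is imposed at $q=\bar Q$, on $\partial B_R$, or at infinity.

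The first statement is of a standard kind. Under \eqref{linear}, the viscosity property is in \cite[Theorem 2.2]{CZ}.

\begin{proposition}
\label{propvalue}
The function $v$ is a locally Lipschitz solution on $\cD_\infty$, and $|v|\le Ce^{2\br z}$ for some constant $C$.
\end{proposition}

\begin{theorem}
\label{thmmain}
Assume \eqref{linear}. The following hold on $\cD_\infty$.
\begin{enumerate}
\item[(i)] Every supersolution $\overline w$ satisfies $\overline w\ge v$ for $t>0$.
\item[(ii)] A continuous subsolution that lies below some continuous supersolution lies below $v$. Consequently $v$ is the only solution.
\item[(iii)] For every $(t,z,q)$ with $t<T$ and $q>0$, and every $N$, there is a smooth subsolution $\underline w$ that satisfies \eqref{data} exactly and has $\underline w(t,z,q)>v(t,z,q)+N$.
\end{enumerate}
\end{theorem}

In particular, the verification theorem \cite[Theorem 2.1]{CZ} holds for $\eta>0$ without its growth condition and without its assumptions on the feedback control.

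\begin{remark}
Uniqueness depends on stopping at zero inventory. The fixed horizon approximation in \cite[Section 4]{CZ} removes the stopping time, and with it the condition at $q=0$. One can then add to a solution any Tychonoff function $\psi(t,x)$ with $\partial_t\psi+\cL\psi=0$ and $\psi(T,\cdot)=0$.

Continuity is also needed. Take $\underline w$ from (iii), and let $w$ equal $v$ on a countable dense set and $\max\{v,\underline w\}$ elsewhere. The upper semicontinuous envelope of $w$ is a subsolution and the lower one is a supersolution, but $w\ne v$.
\end{remark}

\section{HJB equation \eqref{HJB} on a bounded domain}
\label{seclocal}
Localization estimates for pricing equations, such as those of Kangro and Nicolaides~\cite{KN}, bound the interior error by a small multiple of the error on the artificial boundary. The next theorem uses no information on that boundary. The reference point $z=0$ corresponds to $a=1$ and $\epsilon=0$.

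\begin{theorem}
\label{thmlocal}
Assume \eqref{linear}. Fix $0<t_0<t_1<T$ and a compact set $\cK\subset\R^2$. There are $C,\gamma,R_*>0$ such that, for all $R\in[R_*,\infty)$ and $(t,z,q)\in[t_1,T]\times\cK\times[0,\bar Q)$:
\begin{enumerate}
\item[(i)] every supersolution $\overline w$ on $\cD_R$ satisfies $\overline w(t,z,q)\ge v(t,z,q)-Ce^{-\gamma R^2}$;
\item[(ii)] if $\underline w\le\overline w$ are a continuous subsolution and a continuous supersolution on $\cD_R$, then
\begin{equation*}
\underline w(t,z,q)\le v(t,z,q)+Ce^{-\gamma R^2}\big(1+\overline w(t_0,0,q)^+\big).
\end{equation*}
\end{enumerate}
\end{theorem}

Applying the theorem to $w\pm\delta(1+T-t)$ gives an error bound for any smooth trial function $w$, for instance a neural network.

\begin{corollary}
In the setting of Theorem~\ref{thmlocal}, let $w$ be continuous on $\cD_R$ and $C^2$ in its interior. Suppose that \eqref{HJB} and \eqref{data} hold there up to errors of absolute value at most $\delta$. Then, on $[t_1,T]\times\cK\times[0,\bar Q)$,
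\begin{equation*}
|w-v|\le(1+T)\delta+Ce^{-\gamma R^2}\big(1+(1+T)\delta+w(t_0,0,q)^+\big).
\end{equation*}
\end{corollary}

No estimate of this form holds for the Black-Scholes equation, because a Tychonoff function can be chosen to vanish at time $t_0$ as well as at time $T$. The next result shows that neither the exponent nor the reference value can be improved away.

\begin{proposition}
\label{proplower}
Assume \eqref{linear} and $|\rho|<1$, and fix $(t,z,q)$ with $t<T$ and $q>0$. There is $C>0$ such that, for all large $R$, there are solutions $w_R^+$ and $w_R^-$ on $\cD_R$ with $|w_R^\pm-v|\le T\bar Q$ and
\begin{equation*}
w_R^+(t,z,q)\ge v(t,z,q)+e^{-CR^2},\qquad w_R^-(t,z,q)\le v(t,z,q)-e^{-CR^2}.
\end{equation*}
Moreover, for each such $R$, the solutions on $\cD_R$ are not bounded above at $(t,z,q)$.
\end{proposition}

\section{Nonlinear price impact and mean reversion}
\label{secnonlinear}
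We now drop \eqref{linear} and keep the standing assumptions on $\ell$ and $\beta$. Whether Theorem~\ref{thmmain}(i) survives depends only on the cost, through the condition
\begin{equation}
\label{KO}
\int^\infty\frac{\ln\ell(c)}{c^2}\,dc<\infty.
\end{equation}

\begin{theorem}
\label{thmimpact}
Let $\rho\in[-1,1]$.
\begin{enumerate}
\item[(i)] If \eqref{KO} holds, every supersolution $\overline w$ on $\cD_\infty$ satisfies $\overline w\ge v$ for $t>0$.
\item[(ii)] If \eqref{KO} fails, then for every $(t,z,q)$ with $t<T$ and $q>0$, and every $N$, there is a smooth supersolution $\overline w$ on $\cD_\infty$ with $\overline w(t,z,q)<v(t,z,q)-N$.
\end{enumerate}
\end{theorem}

Every power impact satisfies \eqref{KO}. The impact $\ell(c)/c=e^{c^\alpha}-1$ with $\alpha>0$ satisfies it exactly when $\alpha<1$. In (ii), the supersolution $\min\{\overline w,v\}$ also satisfies \eqref{data} exactly.

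Once \eqref{KO} holds, and for $|\rho|<1$, uniqueness depends only on the restoring drift.

\begin{theorem}
\label{thmdrift}
\begin{enumerate}
\item[(i)] If $\int^\infty d\epsilon/\beta(\epsilon)=\infty$, $|\rho|<1$ and \eqref{KO} holds, then $v$ is the only solution on $\cD_\infty$.
\item[(ii)] If $\int^\infty d\epsilon/\beta(\epsilon)<\infty$, then for every $\ell$ and every $\rho\in[-1,1]$ there is a continuum of distinct solutions on $\cD_\infty$.
\end{enumerate}
\end{theorem}

For example, take $\ell(c)=\eta c^2$, $|\rho|<1$ and $\beta(\epsilon)=k\epsilon\ln^\alpha(e+\epsilon^2)$ with $\alpha\ge0$. Then uniqueness holds exactly when $\alpha\le1$. The Ornstein-Uhlenbeck factor is thus within a logarithmic factor of the threshold, and it is stronger mean reversion that destroys uniqueness.

\begin{remark}
The solutions in (ii) have the form $v+\alpha q\psi+O(e^{2\br z})$ with $\alpha\ge0$, where $\psi\ge0$ is a nonzero solution of the linear equation that vanishes at $T$. They value each unsold share as if it carried a bubble, as in the linear theory of Ekstr\"om and Tysk~\cite{ET}. For nonnegative solutions of linear equations, tests of this type are known \cite{Murata,IM}. The new point is that the test also governs all solutions of \eqref{HJB}, whatever their sign.
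\end{remark}

\section{Conclusion}
\label{secconclusion}
With linear impact and an Ornstein-Uhlenbeck factor, the HJB equation and its data at maturity and at zero inventory determine the value function among all continuous functions. The counterexamples show that this fails without the condition at zero inventory or without continuity, and that it does not extend to a comparison principle for arbitrary subsolutions. Slightly stronger mean reversion destroys uniqueness, and exponential impact destroys the bound by supersolutions.

Two questions are not settled here. When \eqref{KO} fails we construct supersolutions that drop below $v$, but not solutions, so we do not know whether \eqref{KO} is necessary for uniqueness itself. We also do not know whether Proposition~\ref{proplower}, or Theorem~\ref{thmdrift}(i) for nonlinear $\beta$, holds when $|\rho|=1$.

\appendix
\section{Proofs}
\label{secproofs}
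We begin by rewriting the problem in terms of costs. The letter $C$ denotes constants that may change from line to line and do not depend on $R$. Write $dZ_r=b(Z_r)dr+\Sigma\,dW_r$, where
\begin{equation*}
b(z)=\begin{pmatrix}\nu\\-\beta(\epsilon)\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}\sigma_1&0\\ \rho\sigma_2&\sqrt{1-\rho^2}\,\sigma_2\end{pmatrix}.
\end{equation*}
Since $\beta$ is nondecreasing,
\begin{equation}
\label{mono}
(b(z)-b(z'))\cdot(z-z')\le0.
\end{equation}
Since $\epsilon\beta(\epsilon)\ge0$, there is $K\ge1$ with $\cL\br z\le K$ and $\frac12|\Sigma^\top\nabla\br z|^2\le K$. Hence, for every nondecreasing convex $C^2$ function $\Psi$,
\begin{equation}
\label{radial}
\cL[\Psi(\br z)]\le K(\Psi'+\Psi'')(\br z).
\end{equation}
In particular $Z$ does not explode, and $\E e^{p\br{Z_r}}\le C_pe^{p\br z}$ for all $p>0$.

Put $\cP=-\partial_t-\cL$. A function of $(t,z)$ is \emph{subcaloric} if it is upper semicontinuous and a viscosity subsolution of $\cP D=0$. It is \emph{supercaloric} if its negative is subcaloric. Define
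\begin{equation*}
\kappa=\phi_2s+\phi_3a-\cL s=\phi_3a+s\Big(\beta(\epsilon)+\phi_2-\mu_1-\frac{\sigma_2^2}2-\rho\sigma_1\sigma_2\Big),\qquad f(z,q)=\phi_1q^2+q\kappa(z).
\end{equation*}
Then $|\kappa|+|\nabla\kappa|\le Cae^{3|\epsilon|/2}\le Ce^{2\br z}$. The substitution $u=qs-w$ turns \eqref{HJB} and \eqref{data} into
\begin{equation}
\label{E}
\cP u+H(\partial_qu)=f,\qquad u(T,z,q)=\chi q^2,\qquad u(t,z,0)=0.
\end{equation}
It \emph{exchanges} subsolutions and supersolutions. We write $\hat u=qs-v$. From now on $U$ denotes a subsolution and $V$ a supersolution of \eqref{E}, including the corresponding inequalities for the data.

Let $g(t,z)=C_0\exp((6K+1)(T-t)+2\br z)$. By \eqref{radial}, for $C_0$ large and all $q\in[0,\bar Q]$,
\begin{equation}
\label{gprop}
\cP g\ge g\ge1+\chi\bar Q^2+2|f|,\qquad \cP[q(T-t)g]\ge qg\ge|f|.
\end{equation}

\begin{lemma}
\label{lemdouble}
Let $U$ and $V$ be a subsolution and a supersolution of \eqref{E} on $\cD_R$. Then $\Delta(t,z,q,q')=U(t,z,q)-V(t,z,q')$ satisfies, in the viscosity sense on $(0,T)\times B_R\times(0,\bar Q)^2$,
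\begin{equation*}
\cP\Delta+H(\partial_q\Delta)-H(-\partial_{q'}\Delta)\le f(z,q)-f(z,q').
\end{equation*}
\end{lemma}
\begin{proof}
Let $\varphi\in C^2$, and let $\Delta-\varphi$ have a strict local maximum at some point. On a compact neighbourhood of that point, maximize
\begin{equation*}
U(t,z,q)-V(t',z',q')-\varphi(t,z,q,q')-\frac n2\big(|t-t'|^2+|z-z'|^2\big).
\end{equation*}
As $n\to\infty$ the maximizers converge to the given point, and $(t-t',z-z')\to0$. Let $\mathbf A$ be the Hessian of the sum of $\varphi$ and the penalty at a maximizer. By the theorem on sums \cite[Theorem 3.2]{CIL}, for each $\iota>0$ the closed semijets of $U$ and $V$ contain elements with the usual gradients and with matrices $X,Y$ such that $\mathrm{diag}(X,-Y)\le\mathbf A+\iota\mathbf A^2$.

Evaluate this inequality on the two vectors that move both $z$ and $z'$ by a column of $\Sigma$ and fix the other variables. The Hessian of the penalty annihilates these vectors, so
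\begin{equation*}
\mathrm{tr}\big(\Sigma\Sigma^\top(X_{zz}-Y_{zz})\big)\le\mathrm{tr}\big(\Sigma\Sigma^\top D^2_z\varphi\big)+O(\iota).
\end{equation*}
Subtracting the viscosity inequalities and letting $\iota\to0$ gives
\begin{equation*}
\cP\varphi-n(b(z)-b(z'))\cdot(z-z')+H(\partial_q\varphi)-H(-\partial_{q'}\varphi)\le f(z,q)-f(z',q').
\end{equation*}
We drop the second term by \eqref{mono} and let $n\to\infty$.
\end{proof}

\begin{lemma}
\label{lemlinear}
Let $U,V$ be as in Lemma~\ref{lemdouble} and fix $q\in(0,\bar Q)$.
\begin{enumerate}
\item[(a)] The function $D[U,V](t,z)=\max_{0\le q'\le q}(U-V)^+(t,z,q')$ vanishes at $t=T$. Extended by zero to $t>T$, it is subcaloric on $(0,\infty)\times B_R$.
\item[(b)] The function $U(\cdot,\cdot,q)$ satisfies $\cP U\le f(\cdot,q)$ in the viscosity sense on $(0,T)\times B_R$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The function $D=D[U,V]$ is upper semicontinuous, and $D(T,\cdot)=0$ by the terminal inequalities. Let $D-\varphi$ have a strict local maximum at $(\hat t,\hat z)$. If $D(\hat t,\hat z)=0$, then $\varphi$ has a local minimum there, so $\cP\varphi\le0$.

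Otherwise $\hat t<T$. Fix $\bar q\in(q,\bar Q)$ and maximize
\begin{equation*}
\Delta(t,z,q_1,q_2)-\varphi(t,z)-n(q_1-q_2)^2-n\big((q_1-q)^+\big)^3
\end{equation*}
over $(t,z)$ in a compact neighbourhood of $(\hat t,\hat z)$ and $q_1,q_2\in[0,\bar q]$. Along a subsequence the maximizers tend to $(\hat t,\hat z,\hat q,\hat q)$, where $\hat q\le q$ and $(U-V)(\hat t,\hat z,\hat q)=D(\hat t,\hat z)>0$. The inequalities at zero inventory force $\hat q>0$, so the maximizers are eventually interior. With $p=2n(q_1-q_2)$, Lemma~\ref{lemdouble} gives
\begin{equation*}
\cP\varphi+H\big(p+3n((q_1-q)^+)^2\big)-H(p)\le f(z,q_1)-f(z,q_2).
\end{equation*}
As $H$ is nondecreasing, the limit gives $\cP\varphi(\hat t,\hat z)\le0$.

(b) Test $U(t,z,q_1)$ with $\varphi(t,z)+n(q_1-q)^2$, use $H\ge0$, and let $n\to\infty$.
\end{proof}

\begin{lemma}
\label{lemgauss}
Let $D\ge0$ be subcaloric on $(0,\infty)\times B_{R'}$. Let $R<R'$, $0<t_0<t$, $h>0$ and $R-\br z\ge4Kh$. Then
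\begin{equation*}
D(t,z)\le\max_{\bar B_R}D(t+h,\cdot)+\exp\Big(-\frac{(R-\br z)^2}{8Kh}\Big)\max_{[t_0,t+h]\times\bar B_R}D.
\end{equation*}
In particular, if $R'=\infty$, $D=0$ for $t\ge T$ and $D\le Cg$, then $D=0$ for all $t>0$.
\end{lemma}
\begin{proof}
Call the two maxima $m_1$ and $m_2$, and put $\lambda=(R-\br z)/(4Kh)\ge1$. For $\delta>0$ define
\begin{equation*}
\Theta(r,y)=m_1+m_2\exp\big(\lambda(\br y-R)+2K\lambda^2(t+h-r)\big)+\frac\delta{r-t_0}.
\end{equation*}
By \eqref{radial}, $\cP\Theta>0$. Also $\Theta\ge D$ when $r=t+h$, when $\br y=R$, and when $r$ is close to $t_0$. So $D-\Theta$ has no positive maximum on $(t_0,t+h]\times\bar B_R$. Evaluate at $(t,z)$ and let $\delta\to0$. For the last claim take $h=T$ and let $R\to\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{propvalue}}
Integration by parts gives
\begin{equation*}
\E\Big[\int_t^\tau c_rS_r\,dr+Q_\tau S_\tau\Big]=qs+\E\int_t^\tau Q_r\,\cL s(Z_r)\,dr,
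\end{equation*}
because $Q$ is bounded on $[t,\tau]$ and $S$ is square integrable. Trading after $\tau$ only adds a nonnegative term to the functional
\begin{equation*}
J(c)=\E\Big[\int_t^T\big(\ell(c_r)+f(Z_r,Q_r^+)\big)dr+\chi(Q_T^+)^2\Big].
\end{equation*}
Hence $\hat u=\inf_cJ(c)$. By \eqref{gprop}, $g(r,Z_r)$ is a supermartingale, so $\E|f(Z_r,Q_r^+)|\le qg(t,z)$. Using $c=0$ for the upper bound, we get
\begin{equation}
\label{ubound}
-q(T-t)g\le\hat u\le\chi q^2+q(T-t)g,\qquad |\hat u|\le(1+\bar QT)g.
\end{equation}
This gives the growth bound. The data in \eqref{E} are clearly attained.

By \eqref{mono}, two copies of $Z$ started at $z$ and $z'$ stay within distance $|z-z'|$. With the bound on $\nabla\kappa$, this shows that $\hat u$ is locally Lipschitz in $(z,q)$, uniformly in $t$. The problem depends on $t$ only through the horizon $T-t$. Extending a control by zero over an additional time $h$ raises its cost by at most $Che^{2\br z}$. Deleting the last $h$ units of time raises it by at most
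\begin{equation*}
Che^{2\br z}+\E\int_{T-h}^T\big(2\chi\bar Qc_r-\ell(c_r)\big)dr\le Che^{2\br z}+hH(2\chi\bar Q).
\end{equation*}
So $\hat u$ is locally Lipschitz in $t$ as well.

For the viscosity property we truncate. Restrict the controls to $[0,n]$, replace $\beta(\epsilon)$ by $\beta((-n)\vee\epsilon\wedge n)$, compose $\kappa$ with the projection onto $\{|z|\le n\}$, and replace $Q^+$ by $Q^+\wedge\bar Q$. A control problem with a compact control set and bounded Lipschitz data has a value function that solves its HJB equation in the viscosity sense \cite[Section 4.3]{Pham}. Call these value functions $u_n$.

The Lipschitz estimates above hold for $u_n$ uniformly in $n$. The truncated factor equals $Z$ until it leaves $\{|z|\le n\}$. By the exponential moment bounds, the truncation of $\beta$ and $\kappa$ therefore changes $J(c)$ by $o(1)$, uniformly in $c$. Also $J(c\wedge n)\to J(c)$ for each $c$. Hence $u_n\to\hat u$ pointwise, and so locally uniformly. The Hamiltonians and the coefficients converge locally uniformly, and stability of viscosity solutions \cite[Section 6]{CIL} shows that $\hat u$ solves \eqref{E}. \qed

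\medskip
The same proof applies if a bounded Lipschitz function is added to $\kappa$.

\subsection{Proof of Theorem \ref{thmimpact}}
We first express \eqref{KO} in terms of $H$.

\begin{lemma}
\label{lemtest}
Condition \eqref{KO} holds if and only if $\int^\infty dp/H(p)<\infty$.
\end{lemma}
\begin{proof}
For $p,c>0$, the inequality $H(p)\le cp$ is equivalent to $p\le\pi(c):=\inf_{c'>c}\ell(c')/(c'-c)$. Convexity and the choice $c'=2c$ give $\ell(c)/c\le\pi(c)\le\ell(2c)/c$. Take $p_0>0$ such that $H(p)>p$ for $p\ge p_0$. By Fubini's theorem,
\begin{equation*}
\int_{p_0}^\infty\frac{dp}{H(p)}=\int_{p_0}^\infty\int_1^\infty\mathbf 1_{\{H(p)\le cp\}}\frac{dc}{c^2}\frac{dp}p=\int_1^\infty\ln^+\Big(\frac{\pi(c)}{p_0}\Big)\frac{dc}{c^2}.
\end{equation*}
The claim follows, since $\int_1^\infty c^{-2}\ln c\,dc<\infty$.
\end{proof}

The next lemma contains the two-point estimate. Its barrier blows up at the boundary, as in \cite{Keller,Osserman,LL}. We tilt it in the inventory direction, so that the nonlinearity in $q$ can offset the diffusion in $z$.

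\begin{lemma}
\label{lembarrier}
Assume \eqref{KO}. There is $C_1\ge1+\bar QT$, independent of $R>4$, such that the following hold for $t\in(0,T]$ and $\br z\le R-3$.
\begin{enumerate}
\item[(a)] Every subsolution $U$ of \eqref{E} on $\cD_R$ satisfies $U(t,z,q)\le C_1g(t,z)$.
\item[(b)] If in addition $V\ge U$ is a supersolution of \eqref{E} on $\cD_R$, then
\begin{equation*}
U(t,z,q)-V(t,z,q')\le C_1g(t,z)\qquad\text{for }0\le q'\le q<\bar Q.
\end{equation*}
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to treat finite $R$. For $p>0$ put $F(p)=p+\min\{H(p/\bar Q)/(2K),\,p^2\}$. By Lemma~\ref{lemtest}, $\int^\infty dp/F<\infty$. Since $p\le F(p)\le p+p^2$, the integrals $\int_0dp/F$ and $\int^\infty p\,dp/F$ diverge. For $y<0$ define $p(y)>0$ and $\Psi(y)$ by
\begin{equation*}
\int_{p(y)}^\infty\frac{dp}{F(p)}=-y,\qquad\Psi(y)=\int_0^{p(y)}\frac{p\,dp}{F(p)}.
\end{equation*}
Then $\Psi>0$, $\Psi'=p(y)$, $\Psi''=F(\Psi')$, and $\Psi(y)\to\infty$ as $y\uparrow0$. The constant $M=\sup_{p\ge0}[2Kp-\frac12H(p/\bar Q)]$ is finite, and
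\begin{equation}
\label{psiineq}
K(\Psi'+\Psi'')\le2K\Psi'+\tfrac12H(\Psi'/\bar Q)\le H(\Psi'/\bar Q)+M.
\end{equation}

Fix $\delta>0$ and $\bar q\in(0,\bar Q)$. On the set where $0<t\le T$, $0\le q<\bar q$ and $\br z+q/\bar Q<R-1$, define
\begin{equation*}
\cB(t,z,q)=\Psi\Big(\br z+\frac q{\bar Q}-R+1\Big)+M(T-t)+g(t,z)+\frac\delta t+\frac\delta{\bar q-q}.
\end{equation*}
This set has compact closure in $\cD_R$, so $U$ and $-V$ are bounded above on it. The function $\cB$ tends to infinity at every boundary point that does not belong to the set. Since $\partial_q\cB\ge\Psi'/\bar Q$, the inequalities \eqref{radial}, \eqref{gprop} and \eqref{psiineq} give
\begin{equation}
\label{strict}
\cP\cB+H(\partial_q\cB)>g.
\end{equation}

Suppose that $U-\cB$ has a positive supremum. It is attained. It is not attained at $t=T$ or at $q=0$, because $\cB\ge g>\chi\bar Q^2$. At an interior maximum we have $\cP\cB+H(\partial_q\cB)\le f\le g$, which contradicts \eqref{strict}. Hence $U\le\cB$.

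Suppose next that $U(t,z,q)-V(t,z,q')-\cB(t,z,q)$ has a positive supremum over the same set and $0\le q'\le q$. Again it is attained. At a maximizer:
\begin{itemize}
\item $q'\ne q$, because $U\le V$;
\item $q'\ne0$, because $V(t,z,0)\ge0$ and $U\le\cB$;
\item $t\ne T$, because $\chi q^2-\chi q'^2<g$.
\end{itemize}
So the maximizer is interior. The test function $\cB$ does not depend on $q'$, and $H(0)=0$. Lemma~\ref{lemdouble} therefore gives $\cP\cB+H(\partial_q\cB)\le f(z,q)-f(z,q')\le g$, which again contradicts \eqref{strict}.

Let $\delta\to0$ and then $\bar q\to\bar Q$. For $\br z\le R-3$ the argument of $\Psi$ is at most $-1$. Since $g\ge1$, both claims hold with $C_1=1+\Psi(-1)+MT+\bar QT$.
\end{proof}

\emph{Proof of (i).} Let $U$ be a subsolution of \eqref{E} on $\cD_R$ with $R$ finite. By Lemma~\ref{lembarrier}(a) and \eqref{ubound}, $D[U,\hat u]\le2C_1g\le Ce^{2R}$ on $(0,T]\times\bar B_{R-3}$. Apply Lemma~\ref{lemlinear}(a) and Lemma~\ref{lemgauss} with $h=T$ and radius $R-3$. For $t>0$ and $R-3-\br z\ge4KT$ we obtain
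\begin{equation}
\label{onesided}
(U-\hat u)(t,z,q)\le C\exp\Big(2R-\frac{(R-3-\br z)^2}{8KT}\Big),
\end{equation}
where $C$ does not depend on $U$. Take $U=qs-\overline w$ and let $R\to\infty$. \qed

\medskip
For (ii) we glue infinitely many travelling waves. Each one ends where the next, much larger one covers it.

\begin{lemma}
\label{lemwaves}
Let $F:\R\to[0,\infty)$ be convex, zero on $(-\infty,0]$ and positive on $(0,\infty)$, with $\int^\infty dp/F(p)=\infty$. Given $y_0\in\R$ and $\theta_0,N>0$, there is a smooth function $\Phi(y,\theta)\ge0$ on $\R^2$ such that
\begin{equation*}
\partial_\theta\Phi\ge0,\qquad\partial_{yy}\Phi\ge F(\partial_\theta\Phi),\qquad\Phi(\cdot,0)=0,\qquad\Phi(y_0,\theta_0)>N.
\end{equation*}
\end{lemma}
\begin{proof}
By translation we may take $y_0=-1$. For $n\ge0$ put $\theta_n=\theta_0(1+2^{-n})/2$. Let $h_n$ be smooth and nondecreasing, equal to $0$ for $\theta\le\theta_{n+1}$ and to $3$ for $\theta\ge\theta_n$. Put $\lambda_n=\max h_n'$. Define $\Psi_n$ recursively by
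\begin{equation*}
\Psi_n''=F(\lambda_n\Psi_n'),\qquad\Psi_n(0)=0,\qquad\Psi_0'(0)=N,\qquad\Psi_{n+1}'(0)=\Psi_n(3).
\end{equation*}
The derivative $\Psi_n'$ cannot blow up, because $\int^\infty dp/F=\infty$. It cannot reach $0$, because $F$ is locally Lipschitz and $F(0)=0$. So $\Psi_n$ is defined on $\R$, and it is increasing and convex. The functions $\Phi_n(y,\theta)=\Psi_n(y-n+h_n(\theta))$ satisfy the two differential inequalities, and so does the zero function. Put
\begin{equation*}
\Phi^\circ(y,\theta)=\max\Big\{0,\ \sup_{n\ge0,\ n>y}\Phi_n(y,\theta)\Big\}.
\end{equation*}
Since $\Phi_n\le0$ for $y\le n-3$, only finitely many terms matter locally.

The term $\Phi_n$ can be omitted near every point $(n,\theta)$ of the line where it is switched off. If $\theta<\theta_{n+1}$, it is negative at the nearby points with $y<n$. If $\theta\ge\theta_{n+1}$, then
\begin{equation*}
\Phi_{n+1}(n,\theta)=\Psi_{n+1}(2)\ge2\Psi_n(3)>\Phi_n(n,\theta),
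\end{equation*}
so $\Phi_n<\Phi_{n+1}$ nearby.

Thus $\Phi^\circ$ is locally a maximum of finitely many $C^2$ functions that satisfy the inequalities. In particular it is locally semiconvex. At each point where it is twice differentiable, one of these functions touches it from below, so the inequalities hold almost everywhere. They also hold in distributions, because the singular part of the Hessian of a semiconvex function is nonnegative. Finally, $\Phi^\circ=0$ for $\theta\le\theta_0/2$, and $\Phi^\circ(-1,\theta_0)\ge\Psi_0(2)\ge2N$. By Jensen's inequality, a mollification of $\Phi^\circ$ at a small scale has all the required properties.
\end{proof}

\emph{Proof of (ii).} Suppose that \eqref{KO} fails. By Lemma~\ref{lemtest} and the superlinearity of $H$, Lemma~\ref{lemwaves} applies to $F(p)=2\sigma_1^{-2}(\bar Qp^++H(Tp))$. Put
\begin{equation}
\label{tildePhi}
\tilde\Phi(t,z,q)=\Phi\big(x-\nu t,\ q(T-t)\big),\qquad\text{so that}\qquad\cP\tilde\Phi=q\,\partial_\theta\Phi-\frac{\sigma_1^2}2\partial_{yy}\Phi.
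\end{equation}
Then $\cP\tilde\Phi\le-H(T\partial_\theta\Phi)$. The smooth function $U=\tilde\Phi-q(T-t)g$ vanishes at $t=T$ and at $q=0$, and $\partial_qU\le T\partial_\theta\Phi$. By \eqref{gprop}, $\cP U+H(\partial_qU)\le-|f|\le f$. So $U$ is a subsolution of \eqref{E}. It can be made arbitrarily large at any given point with $q(T-t)>0$. Take $\overline w=qs-U$. \qed

\subsection{Proof of Theorem \ref{thmlocal}}
We need a local and quantitative form of Widder's theorem that covers the degenerate case $|\rho|=1$. Compare \cite{Widder,Polidoro}.

\begin{lemma}
\label{lemwidder}
Let $\beta(\epsilon)=k\epsilon$, and fix $t_0,t_1,\cK$ as in Theorem~\ref{thmlocal}. There are $C,\gamma>0$ such that the following holds for all large $R$. Let $0\le D\le P$ be continuous on $(0,T]\times B_R$, with $D(T,\cdot)=0$. Suppose that $D$ is subcaloric and $P$ is supercaloric on $(0,T)\times B_R$. Then
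\begin{equation*}
D(t,z)\le Ce^{-\gamma R^2}P(t_0,0)\qquad\text{on }[t_1,T]\times\cK.
\end{equation*}
\end{lemma}
\begin{proof}
Fix $(t,z)\in[t_1,T)\times\cK$. All constants below are uniform in $(t,z)$ and in $r\in(t,T)$.

\emph{Step 1: the transition densities.} Let $\mathbf B=\mathrm{diag}(0,-k)$. Over a time $h$ the process $Z$ is Gaussian with covariance $\Gamma(h)=\int_0^he^{u\mathbf B}\Sigma\Sigma^\top e^{u\mathbf B}du$. For $h\le T$ and every $\rho\in[-1,1]$,
\begin{equation*}
\det\Gamma(h)\ge\frac{\sigma_1^2\sigma_2^2}2\int_0^h\!\!\int_0^h(e^{-ku}-e^{-ku'})^2du\,du'\ge h^4/C,\qquad\mathrm{tr}\,\Gamma(h)\le Ch.
\end{equation*}
So the eigenvalues of $\Gamma(h)$ lie in $[h^3/C,Ch]$.

Let $G(r,y)$ be the density of $Z_r$ started from $(t,z)$, and $G_0(r,y)$ its density started from $(t_0,0)$. Put $h=r-t$. The covariances are $\Gamma=\Gamma(h)$ and $\Gamma_0=\Gamma(r-t_0)$. The means $m,m_0$ and the matrices $\Gamma_0,\Gamma_0^{-1}$ are bounded. Moreover
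\begin{equation*}
\Gamma_0-\Gamma=e^{h\mathbf B}\,\Gamma(t-t_0)\,e^{h\mathbf B}\ge3\delta\Gamma_0
\end{equation*}
for a constant $\delta\in(0,1/3)$. Hence $\Gamma_0^{-1}\le(1-3\delta)\Gamma^{-1}$.

Write $\Xi=(y-m)^\top\Gamma^{-1}(y-m)$ and $\Xi_0=(y-m_0)^\top\Gamma_0^{-1}(y-m_0)$. For large $|y|$ we have $\Xi\ge|y|^2/(Ch)$ and $\Xi_0\le(1-3\delta)\Xi+C|y|\le(1-2\delta)\Xi$. Therefore, for large $|y|$ and some $\delta'>0$,
\begin{equation}
\label{ratio}
\br yG+|\nabla_yG|\le C|y|h^{-5}e^{-\Xi/2}\le C|y|h^{-5}e^{-\delta\Xi}G_0\le Ce^{-\delta'|y|^2}G_0.
\end{equation}

\emph{Step 2: smoothing.} Extend $D$ by zero to $t>T$. It stays subcaloric, as in Lemma~\ref{lemlinear}. By Ishii~\cite{Ishii}, a continuous viscosity subsolution of a linear degenerate elliptic equation with smooth coefficients is a subsolution in distributions. We apply this to $D$ and $-P$.

The maps $(r,y)\mapsto(r+u,y+e^{r\mathbf B}\xi)$ commute with $\cP$. Average $D$ and $P$ over these maps against a smooth probability density supported in $\{0<u<1/n,\ |\xi|<1/n\}$. This gives smooth nonnegative functions $D_n$ and $P_n$ with $\cP D_n\le0\le\cP P_n$ and $D_n(T,\cdot)=0$. They converge locally uniformly to $D$ on $(0,\infty)\times B_R$ and to $P$ on $(0,T)\times B_R$.

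\emph{Step 3: an integral bound for $P$.} Start $Z$ from $(t_0,0)$. It\^o's formula for $P_n$, followed by $n\to\infty$, gives
\begin{equation*}
P(t_0,0)\ge\E\big[P(r,Z_r);\ Z_u\in B_{R-1}\text{ for all }u\in[t_0,r]\big].
\end{equation*}
Write $Z_u=\E Z_u+\mathrm{Cov}(Z_u,Z_r)\Gamma_0^{-1}(Z_r-m_0)+\tilde Z_u$. The process $\tilde Z$ is independent of $Z_r$, and $\E\sup_u|\tilde Z_u|\le C$. Also $\br{Z_u}\le C\br{Z_r}+|\tilde Z_u|$. Hence there is a constant $\theta\in(0,1/2)$ with the following property for large $R$: given $Z_r=y\in B_{\theta R+1}$, the path stays in $B_{R-1}$ with probability at least $1/2$. Thus
\begin{equation}
\label{Pint}
\int_{B_{\theta R+1}}P(r,y)G_0(r,y)\,dy\le2P(t_0,0).
\end{equation}

\emph{Step 4: an integral bound for $D$.} Let $\zeta\ge0$ be a smooth cutoff that equals $1$ on $B_{\theta R}\supset\cK$ and is supported in $B_{\theta R+1}$, with first and second derivatives bounded independently of $R$. Since $\partial_rG=\cL^*G$ and $\partial_rD_n\ge-\cL D_n$,
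\begin{equation*}
\frac d{dr}\int\zeta GD_n\,dy\ge\int D_n\big[\zeta\cL^*G-\cL^*(\zeta G)\big]dy.
\end{equation*}
The bracket vanishes outside $B_{\theta R+1}\setminus B_{\theta R}$, and its absolute value is at most $C(\br yG+|\nabla_yG|)$. The integral on the left is $0$ at $r=T$ and tends to $D_n(t,z)$ as $r\downarrow t$. Integrate in $r$, use \eqref{ratio}, and let $n\to\infty$. For some $\gamma>0$ this gives
\begin{equation*}
D(t,z)\le Ce^{-\gamma R^2}\int_t^T\int_{B_{\theta R+1}}D(r,y)G_0(r,y)\,dy\,dr.
\end{equation*}
The lemma follows from $D\le P$ and \eqref{Pint}.
\end{proof}

We now prove the theorem. The cost $\eta c^2$ satisfies \eqref{KO}, so (i) follows from \eqref{onesided}.

For (ii), the case $q=0$ is immediate, so fix $q>0$. Put $U=qs-\overline w$ and $V=qs-\underline w$, so that $U\le V$. Define
\begin{equation}
\label{DP}
D=D[\hat u,V],\qquad P=2C_1g-U(\cdot,\cdot,q).
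\end{equation}
Both functions are continuous. By Lemma~\ref{lemlinear} and \eqref{gprop}, $D$ is subcaloric and $P$ is supercaloric. On $(0,T]\times B_{R-3}$, Lemma~\ref{lembarrier}(a) gives $P\ge0$. On the same set, for $q'\le q$, Lemma~\ref{lembarrier}(b) and \eqref{ubound} give
\begin{equation*}
\hat u(t,z,q')-V(t,z,q')\le C_1g+\big(C_1g-U(t,z,q)\big)=P(t,z).
\end{equation*}
Therefore
\begin{equation}
\label{trap}
0\le D\le P\qquad\text{on }(0,T]\times B_{R-3}.
\end{equation}
The derivation of \eqref{trap} uses only \eqref{KO}, and not \eqref{linear}. Finally $P(t_0,0)\le C+\overline w(t_0,0,q)^+$ and $(\underline w-v)(t,z,q)\le D(t,z)$. Lemma~\ref{lemwidder}, with radius $R-3$ and after decreasing $\gamma$, gives (ii). \qed

\subsection{Proof of Theorem \ref{thmmain}}
Part (i) is a case of Theorem~\ref{thmimpact}(i).

For (ii), let $R\to\infty$ in Theorem~\ref{thmlocal}(ii). The number $\overline w(t_0,0,q)$ does not depend on $R$, and $t_0,t_1,\cK$ are arbitrary. Hence $\underline w\le v$ for $t>0$. If $w$ is a solution, we may take $\underline w=\overline w=w$, and together with (i) this gives $w=v$ for $t>0$. Both conclusions extend to $t=0$ by continuity.

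For (iii), apply Lemma~\ref{lemwaves} with $F(p)=2\sigma_1^{-2}\bar Qp^+$ and define $\tilde\Phi$ by \eqref{tildePhi}. Then $\cP\tilde\Phi\le0$. The function $V=\chi q^2+q(T-t)g-\tilde\Phi$ attains the data in \eqref{E}. Since $H\ge0$, \eqref{gprop} gives $\cP V+H(\partial_qV)\ge f$. So $\underline w=qs-V$ is a smooth subsolution of \eqref{HJB}, and it can be made arbitrarily large at the given point. \qed

\subsection{Proof of Proposition \ref{proplower}}
Let $\zeta_R(z)=\min\{1,(\br z-R)^+\}$ and $I(c)=\E\int_t^T\zeta_R(Z_r)Q_r^+\,dr$. For $\alpha\in\R$ put
\begin{equation*}
w_{R,\alpha}=qs-\inf_c\,[J(c)-\alpha I(c)].
\end{equation*}
This amounts to replacing $\kappa$ by $\kappa-\alpha\zeta_R$, which changes nothing on $B_R$. By the proof of Proposition~\ref{propvalue}, $w_{R,\alpha}$ is a solution on $\cD_R$. Since $I(0)>0$, its value at the given point tends to infinity with $\alpha$. This proves the last claim. Put $w_R^\pm=w_{R,\pm1}$. Then $|w_R^\pm-v|\le T\bar Q$, because $0\le I\le T\bar Q$.

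We next cap the controls. Let $Y_r=C_2(1+A_re^{2|\varepsilon_r|})$, with $C_2$ so large that
\begin{equation*}
\eta Y_r\ge\E\Big[2\chi\bar Q+\int_r^T\big(2\phi_1\bar Q+|\kappa(Z_u)|+1\big)du\ \Big|\ Z_r\Big].
\end{equation*}
Replace a control $c$ by $\tilde c=c\wedge Y$. This changes $Q_u^+$ by at most $\int_t^u(c_r-\tilde c_r)dr$. For $|\alpha|\le1$, Fubini's theorem and the Markov property show that the inventory terms in $J-\alpha I$ rise by at most $\eta\E\int_t^T(c_r-\tilde c_r)Y_r\,dr$. The trading cost falls by $\eta\E\int_t^T(c_r^2-\tilde c_r^2)dr$, which is at least as large. So for $\alpha\in\{-1,0,1\}$ the infimum may be restricted to $c\le Y$. It remains to show that $I(c)\ge e^{-CR^2}$ for all such $c$.

As $|\rho|<1$, there is $\xi\in\R^2$ with $\Sigma\xi=(-1,0)^\top$. For $h\in(0,T-t]$ consider the event
\begin{equation*}
\Omega_R=\Big\{\big|W_r-W_t-4Rh^{-1}(r-t)\xi\big|\le1\text{ for all }r\in[t,t+h]\Big\}.
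\end{equation*}
On this event, for $r\in[t,t+h]$, we have $|\varepsilon_r|\le C$ and $|\ln A_r+4R(r-t)/h|\le C$, with $C$ independent of $h$ and $R$. So $Y_r\le C$ there. Fix $h$, independently of $R$, so small that $Q_r\ge q/2$ on $\Omega_R$ for $r\le t+h$ and every $c\le Y$. For large $R$ we have $\zeta_R(Z_r)=1$ on $\Omega_R$ for $r\in[t+h/2,t+h]$. The Cameron-Martin formula and the symmetry of Brownian motion now give
\begin{equation*}
I(c)\ge\frac{qh}4\,\Pro(\Omega_R)\ge\frac{qh}4\,e^{-8|\xi|^2R^2/h}\,\Pro\Big(\sup_{r\le h}|W_r|\le1\Big)\ge e^{-CR^2}
\end{equation*}
for large $R$. \qed

\subsection{Proof of Theorem \ref{thmdrift}}
\emph{Proof of (i).} Let $w$ be a solution on $\cD_\infty$. Theorem~\ref{thmimpact}(i) gives $w\ge v$. Fix $q>0$, and define $D$ and $P$ by \eqref{DP} with $U=V=qs-w$. By \eqref{trap}, $0\le D\le P$ on $(0,T]\times\R^2$. We must show that $D=0$. We use a Harnack chain and then the time-stepping argument of T\"acklind~\cite{Tacklind}, which is the usual route in the linear theory \cite{IM}.

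Fix $t_0\in(0,T)$ and put $\Lambda(R)=4R/t_0+\beta(2R)$. Let $R\ge3$ be so large that $\Lambda=\Lambda(R)\ge1$. Since $|\rho|<1$, the operator $\cL$ is uniformly elliptic. Let $\psi$ be the classical solution of $\cP\psi=0$ in $(0,T+1)\times B_{2R}$ that equals $D$ on the lateral boundary and at time $T+1$. Here $D$ is extended by zero after $T$. By the maximum principle, $\psi=0$ for $t\ge T$, and $D\le\psi\le P$ for $0<t\le T$.

Put $d=1/\Lambda$, so that $d|b|\le1+|\nu|$ on $B_{2R}$. We use the parabolic Harnack inequality \cite{KS}, rescaled by $d$. It gives a constant $C_H$, independent of $R$, such that a nonnegative solution on the cylinder $(r-2d^2,r+d^2)\times\{|y'-y|<2d\}$, with this ball contained in $B_{2R}$, satisfies
\begin{equation*}
\psi(r,y)\le C_H\,\psi(r-d^2,y')\qquad\text{for }|y'-y|\le d.
\end{equation*}
Start at $(r,y)\in[t_0,T]\times\bar B_R$ and move along the segment from $y$ to $0$. This takes at most $2R\Lambda$ steps, and time at most $2R/\Lambda\le t_0/2$. Since $d^2\le t_0/4$, all the cylinders lie in the domain of $\psi$. Hence, with $C_3>0$ independent of $R$,
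\begin{equation*}
\max_{[t_0,\infty)\times\bar B_R}D\le C_H^{2R\Lambda}\max_{[0,T]}P(\cdot,0)\le e^{C_3R\Lambda(R)}.
\end{equation*}

Let $R_j=2^jR$ and $h_j=R_j/\big(8K(2C_3+1)\Lambda(R_{j+1})\big)$. Lemma~\ref{lemgauss} with radius $R_{j+1}$ gives, for every $t>t_0$,
\begin{equation*}
\max_{\bar B_{R_j}}D(t,\cdot)\le\max_{\bar B_{R_{j+1}}}D(t+h_j,\cdot)+e^{-R_j}.
\end{equation*}
Since $\beta$ is nondecreasing and $\int^\infty d\epsilon/\beta=\infty$, we have $\sum_jR_j/\beta(4R_j)=\infty$. Also
\begin{equation*}
\frac{R_j}{\Lambda(R_{j+1})}\ge\frac12\min\Big\{\frac{t_0}8,\ \frac{R_j}{\beta(4R_j)}\Big\}.
\end{equation*}
So $\sum_jh_j=\infty$, and finitely many steps reach a time after $T$, where $D=0$. Thus $D(t,\cdot)\le\sum_{j\ge0}e^{-2^jR}$ on $\bar B_R$. Let $R\to\infty$ and then $t_0\to0$, and use continuity at $t=0$. \qed

\medskip
\emph{Proof of (ii).} We first construct the function $\psi$ for the linear equation. Define the even nonnegative functions
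\begin{equation*}
\omega(\epsilon)=\frac2{\sigma_2^2}\int_0^\epsilon\beta(y)\,dy,\qquad h(\epsilon)=\frac2{\sigma_2^2}\int_0^\epsilon e^{\omega(y)}\int_0^ye^{-\omega(y')}dy'\,dy.
\end{equation*}
Then $\cL h=1$, and $\varepsilon$ has an invariant probability measure $\Pi$ with density proportional to $e^{-\omega}$. We have $h'\le Ce^\omega$. By convexity of $\omega$, $\int_y^\infty e^{-\omega}\le e^{-\omega(y)}/\omega'(y)$ for large $y$. Hence
\begin{equation*}
\int_0^\infty he^{-\omega}\,d\epsilon=\int_0^\infty h'(y)\int_y^\infty e^{-\omega(\epsilon)}\,d\epsilon\,dy\le C+C\int^\infty\frac{dy}{\beta(y)}<\infty.
\end{equation*}

For $t\le T$ put $\psi(t,\epsilon)=h(\epsilon)+T-t-\E[h(\varepsilon_T)\mid\varepsilon_t=\epsilon]$. It\^o's formula and Fatou's lemma give $\psi\ge0$. Define $\psi_n$ in the same way, with the expectation restricted to paths that stay in $(-n,n)$. On $|\epsilon|<n$, the function $\psi_n$ is a classical solution of $\cP\psi_n=0$ for $t<T$, and it tends to $0$ locally uniformly as $t\uparrow T$. Moreover $h+T-t\ge\psi_n\downarrow\psi$. By interior Schauder estimates, $\psi$ is a classical solution for $t<T$. It is continuous up to $T$, with $\psi(T,\cdot)=0$. Since $h$ is $\Pi$-integrable, invariance gives
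\begin{equation}
\label{mass}
\int\psi(t,\epsilon)\,\Pi(d\epsilon)=T-t.
\end{equation}

The problem is homogeneous in time, so all earlier results remain valid on the interval $[-1,T]$. For $\alpha\ge0$ define there
\begin{equation*}
\underline u=\hat u-\alpha q\psi,\qquad\overline u=\chi q^2+q(T-t)g-\alpha q\psi.
\end{equation*}
The function $\underline u$ is a subsolution of \eqref{E}, because $H$ is nondecreasing and $\psi\ge0$. The function $\overline u$ is a supersolution, by $H\ge0$ and \eqref{gprop}. Both are continuous and attain the data exactly. By \eqref{ubound}, $0\le\overline u-\underline u\le Cg$.

Perron's method \cite[Lemmas 4.2 and 4.4]{CIL} gives a function $u_\alpha$ between $\underline u$ and $\overline u$ whose upper semicontinuous envelope $U$ is a subsolution and whose lower semicontinuous envelope $V$ is a supersolution. Then $D[U,V]\le Cg$. Lemmas~\ref{lemlinear} and~\ref{lemgauss} give $U\le V$ for $t>-1$. Hence $u_\alpha$ is continuous on $\cD_\infty$, and $w_\alpha=qs-u_\alpha$ is a solution with
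\begin{equation*}
|w_\alpha-v-\alpha q\psi|\le Cg.
\end{equation*}
If $w_\alpha=w_{\alpha'}$ on $\cD_\infty$ for some $\alpha\ne\alpha'$, then $\psi\le Cg$ on $[0,T]\times\R^2$. Lemma~\ref{lemgauss} would give $\psi=0$ for $t>0$, which contradicts \eqref{mass}. So the solutions $w_\alpha$ are distinct. \qed

\begin{thebibliography}{99}

\bibitem{Almgren} Almgren, R. (2003). \textit{Optimal execution with nonlinear impact functions and trading-enhanced risk.} Applied Mathematical Finance, 10(1), 1-18.

\bibitem{AC} Almgren, R., Chriss, N. (2001). \textit{Optimal execution of portfolio transactions.} Journal of Risk, 3(2), 5-39.

\bibitem{BQR} Barles, G., Quaas, A., Rodr\'iguez, A. (2020). \textit{Large-time behavior of unbounded solutions of viscous Hamilton-Jacobi equations in $\R^N$.} arXiv:2004.02445.

\bibitem{BDG} Bergault, P., Drissi, F., Gu\'eant, O. (2022). \textit{Multi-asset optimal execution and statistical arbitrage strategies under Ornstein-Uhlenbeck dynamics.} SIAM Journal on Financial Mathematics, 13(1), 353-390.

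\bibitem{BD} Bidaut-V\'eron, M.-F., Dao, N. A. (2012). \textit{$L^\infty$ estimates and uniqueness results for nonlinear parabolic equations with gradient absorption terms.} arXiv:1202.2674.

\bibitem{Brezis} Brezis, H. (1984). \textit{Semilinear equations in $\R^N$ without condition at infinity.} Applied Mathematics and Optimization, 12, 271-282.

\bibitem{BCK} Brunovsk\'y, P., \v Cern\'y, A., Komadel, J. (2017). \textit{Optimal trade execution under endogenous pressure to liquidate: theory and numerical solutions.} arXiv:1707.07284.

\bibitem{CGJ} Cartea, \'A., Gan, L., Jaimungal, S. (2018). \textit{Trading cointegrated assets with price impact.} arXiv:1807.01428.

\bibitem{CZ} Cesari, R., Zheng, H. (2020). \textit{Optimal liquidation in a mean-reverting portfolio.} arXiv:2010.02624, version of October 2020.

\bibitem{CIL} Crandall, M. G., Ishii, H., Lions, P.-L. (1992). \textit{User's guide to viscosity solutions of second order partial differential equations.} Bulletin of the American Mathematical Society, 27(1), 1-67.

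\bibitem{DL} Da Lio, F., Ley, O. (2006). \textit{Uniqueness results for second-order Bellman-Isaacs equations under quadratic growth assumptions and applications.} SIAM Journal on Control and Optimization, 45(1), 74-106.

\bibitem{ET} Ekstr\"om, E., Tysk, J. (2009). \textit{Bubbles, convexity and the Black-Scholes equation.} Annals of Applied Probability, 19(4), 1369-1384.

\bibitem{GHS} Graewe, P., Horst, U., S\'er\'e, E. (2018). \textit{Smooth solutions to portfolio liquidation problems under price-sensitive market impact.} Stochastic Processes and their Applications, 128(3), 979-1006.

\bibitem{HX} Horst, U., Xia, X. (2018). \textit{Continuous viscosity solutions to linear-quadratic stochastic control problems with singular terminal state constraint.} arXiv:1809.01972.

\bibitem{IM} Ishige, K., Murata, M. (2001). \textit{Uniqueness of nonnegative solutions of the Cauchy problem for parabolic equations on manifolds or domains.} Annali della Scuola Normale Superiore di Pisa, Classe di Scienze (4), 30(1), 171-223.

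\bibitem{Ishii} Ishii, H. (1995). \textit{On the equivalence of two notions of weak solutions, viscosity solutions and distribution solutions.} Funkcialaj Ekvacioj, 38, 101-120.

\bibitem{KN} Kangro, R., Nicolaides, R. (2000). \textit{Far field boundary conditions for Black-Scholes equations.} SIAM Journal on Numerical Analysis, 38(4), 1357-1368.

\bibitem{Keller} Keller, J. B. (1957). \textit{On solutions of $\Delta u=f(u)$.} Communications on Pure and Applied Mathematics, 10, 503-510.

\bibitem{KS} Krylov, N. V., Safonov, M. V. (1981). \textit{A certain property of solutions of parabolic equations with measurable coefficients.} Mathematics of the USSR-Izvestiya, 16(1), 151-164.

\bibitem{LL} Lasry, J.-M., Lions, P.-L. (1989). \textit{Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints.} Mathematische Annalen, 283, 583-630.

\bibitem{Murata} Murata, M. (1995). \textit{Non-uniqueness of the positive Cauchy problem for parabolic equations.} Journal of Differential Equations, 123, 343-387.

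\bibitem{Osserman} Osserman, R. (1957). \textit{On the inequality $\Delta u\ge f(u)$.} Pacific Journal of Mathematics, 7, 1641-1647.

\bibitem{Pham} Pham, H. (2009). \textit{Continuous-time Stochastic Control and Optimization with Financial Applications.} Springer.

\bibitem{Polidoro} Polidoro, S. (1995). \textit{Uniqueness and representation theorems for solutions of Kolmogorov-Fokker-Planck equations.} Rendiconti di Matematica e delle sue Applicazioni (7), 15, 535-560.

\bibitem{Tacklind} T\"acklind, S. (1936). \textit{Sur les classes quasianalytiques des solutions des \'equations aux d\'eriv\'ees partielles du type parabolique.} Nova Acta Regiae Societatis Scientiarum Upsaliensis (4), 10, 1-57.

\bibitem{Tychonoff} Tychonoff, A. (1935). \textit{Th\'eor\`emes d'unicit\'e pour l'\'equation de la chaleur.} Matematicheskii Sbornik, 42(2), 199-216.

\bibitem{Widder} Widder, D. V. (1944). \textit{Positive temperatures on an infinite rod.} Transactions of the American Mathematical Society, 55, 85-95.

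\end{thebibliography}
\end{document}
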